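# On the Safe Buffer Assignments of Message Passing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing program with a static communication pattern can be free of deadlock with one receive buffer per process, and yet deadlock with two. We ask which sets of buffer assignments can be the unsafe ones for such a program.

For receive side buffers we give an exact characterization, allowing two auxiliary processes whose own buffers are immaterial. In particular, a finite set of assignments to $d\ge2$ processes occurs if and only if, from each nonzero member, some buffer can be removed without leaving the set. With send side or channel buffers, additional buffers never cause deadlock. With mixed buffers, every finite set occurs among the assignments that give each of $d\ge 2$ processes at least two buffers, using unbuffered auxiliary processes. We also show that verifying a receive side assignment takes polynomial time if one process has buffers, and is coNP-complete if two do.

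## 1 Introduction

The portability of a message passing program depends on the buffers that it needs. A program is *$k$-safe* if it cannot deadlock when each process has $k$ buffers. Brodsky, Pedersen and Wagner [3] studied the complexity of finding the smallest safe buffer assignment for a program with a static communication pattern. The intended use of that assignment is to decide whether a given machine has enough buffers.

This use presumes that a larger assignment is also safe, which is not always so. Suppose that messages are buffered by the receiver. Let $P_1$ and $P_2$ each send to the other, then receive from the other, and then receive two messages from a third process $T$. Let $T$ send twice to $P_1$ and then twice to $P_2$. With one buffer per process, $T$ is held up at $P_1$, and the free buffer of $P_2$ lets the exchange finish. With two buffers per process, $T$ can take all four buffers of $P_1$ and $P_2$, and the exchange deadlocks. The program is 1-safe but not 2-safe.

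The buffer requirement of a program is therefore described by the whole set of assignments under which it can deadlock, which we call its *unsafe set*. We ask which sets are unsafe sets, under each of the four buffering schemes of [3].

Our main result answers the question for receive side buffers. We show that every nonzero unsafe assignment remains unsafe when some suitable buffer is removed. Apart from three conditions concerning very large pools, this *descent* property is the only restriction: any set in $d\ge2$ dimensions that meets the conditions is realized by a program with $d+2$ processes. It follows that a three-process program can be $k$-safe for exactly the $k$ in any prescribed cofinite set of positive integers.

The same tools locate the intractability of the Buffer Sufficiency Problem (BSP), which asks whether a given assignment is safe. On the receive side it is polynomial if only one process has buffers, or if the total number of buffers is fixed. It is coNP-complete if two processes have buffers.

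For send side and channel buffers the unsafe sets are downward closed, and we characterize them too. The argument confirms the conjecture of [3] that send side BSP is in P. In the mixed scheme even descent fails, and an unsafe assignment can be surrounded by safe ones.

## 2 Related Work

Our model is that of [3], which builds on the $k$-buffer correctness of Bruck *et al.* [4] and the guaranteed resources of Burns and Daoud [5]. That paper proves that receive side BSP is coNP-complete, using an unbounded number of buffered processes, and identifies *buffer stealing* as the cause. The anomaly above is latent in that construction but is not remarked upon. Our widgets adapt its rings (the crowns of [6]), barriers and dispersers. Pedersen, Brodsky and Sampson [14] later reduced buffer requirements by inserting barriers.

Whether added buffering preserves correctness is the question of *slack elasticity*, studied by Manohar and Martin [13]. In MPI, buffering is known to introduce deadlocks when wildcard receives can change the matching of messages [16]. Without wildcards, Siegel and Avrunin [15] show that a program that cannot deadlock synchronously cannot deadlock with buffers. Our programs have a fixed matching but need some buffers, and the anomaly comes only from sharing them. It resembles Belady's anomaly in paging [1].

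In Petri nets, adding tokens can destroy liveness even in restricted classes [10], and the set of live markings need not be semilinear [9]. For weighted circuits, deadlock can be detected from the state equation alone, by a result of Hujsa, Berthomieu, Dal Zilio and Le Botlan (see [2, Section 3]). Theorem 5.2 is a criterion of that kind for systems in which processes compete for tokens. Its intersection argument is familiar from convex geometries [8], and our send side argument is a form of the classical persistence argument [11]. We know of no earlier characterization of unsafe sets.

## 3 Definitions

### 3.1 Communication Graphs and Unsafe Sets

A **communication graph** $G$ is a directed acyclic graph on a vertex set $V$. Each process is a chain consisting of a start vertex, some send and receive **events**, and an end vertex. Each send is joined to a receive of another process by an arc, called a **message**, and every event is an end of exactly one message. The set of events is $E$. The graph is **FIFO** if the messages from any one process to any other are received in the order in which they are sent.

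Buffers are represented by tokens, and each message is **charged** to a pool of tokens. This is the pool of its receiver in the receive side scheme, of its sender in the send side scheme, and of the ordered pair of processes in the channel scheme. The mixed scheme is described in Section 7. An **assignment** $B$ gives each pool $p$ a number of tokens $b_p\in\overline{\mathbb N}=\{0,1,2,\dots\}\cup\{\infty\}$. Assignments are compared coordinatewise, and $\mathbf 1_j$ is the $j$th unit vector.

Executions are described by the colouring game of [3]. Start vertices are green and all others begin red.

- A send may turn yellow once its predecessor is green.
- A red receive whose send is yellow may turn yellow by taking a token from the pool of the message. If its process predecessor is green, it may also do so without a token.
- A yellow send may turn green once its receive is yellow.
- A yellow receive may turn green once both its predecessors are green. Any token that it took is returned.
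- An end vertex may turn yellow, and then green, once its predecessor is green.

An assignment is **unsafe** if the game can reach a colouring that is not all green and to which no rule applies. Otherwise it is **safe**.

Designate $d$ pools as **principal**. The graph **realizes** $U\subseteq\overline{\mathbb N}^d$ if an assignment is unsafe exactly when its restriction to the principal pools lies in $U$, whatever the other pools are given. Every graph realizes its own unsafe set, with all pools principal. When pools belong to processes, the principal processes are $P_1,\dots,P_d$ and the others are **auxiliary**.

### 3.2 Cuts and Runs

A **cut** is a set $X\subseteq E$ that contains every event preceding one of its members. A message is **sent** at $X$ if its send is in $X$, **delivered** if both ends are, and **in transit** if it is sent but not delivered. An event is **ready** at $X$ if all earlier events of its process are in $X$. It is **next** if it is ready and not in $X$.

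The **load** $f_p(X)$ is the number of messages charged to $p$ that are in transit at $X$. Given $B$, the cut is **admissible** if $f_p(X)\le b_p$ for all $p$, and pool $p$ is **full** if $f_p(X)=b_p$.

A **move** leads from one admissible cut to another by adding either one event or both ends of one message. A **run** is a sequence of cuts joined by moves, and a cut is **reachable** if a run leads to it from $\emptyset$. An admissible cut other than $E$ is **dead** if no move leaves it. A dead cut need not be reachable.

Each move changes at most two next events and one load. Hence a maximal run from a given cut can be computed in $O(|V|)$ time, by keeping for each pool a list of the sends that wait for it.

## 4 Basic Lemmas

The lemmas in this section apply to every scheme. The first replaces colourings by cuts, the next two describe dead cuts, and the last forms unions of unsafe sets.

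**Lemma 4.1.** *An assignment is unsafe if and only if some dead cut is reachable.*

**Proof.** Associate with a colouring the set $X$ consisting of the sends whose receives are not red, and the receives that are either green or yellow without a token. Each rule leaves $X$ unchanged or makes a move, and $f_p(X)$ is always the number of tokens taken from $p$. If no rule applies, then $X$ is the set of green events and every next send is yellow. Any move from $X$ could then be begun by a rule. Thus a deadlocked colouring yields a reachable dead cut.

Conversely, the game can imitate a run, taking a token exactly when a send is added alone. On reaching a dead cut, colour the next sends yellow and the end vertices of finished processes green. Any further rule would yield a move, so the colouring is deadlocked. ∎

**Lemma 4.2.** *At a dead cut, every message whose ends are both ready is delivered, and the pool of every next send is full.*

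**Proof.** Adding the missing ends of such a message increases no load. Adding a next send increases only the load of its own pool, by one. ∎

**Lemma 4.3 (The Confinement Lemma).** *Let $D$ be dead for $B$, let $B'\le B$, and let $Z\subseteq D$ be admissible for $B'$. Suppose that, whenever $f_p(D)=b_p$, at least $b'_p$ of the messages charged to $p$ and in transit at $D$ are sent at $Z$. Then every run from $Z$ under $B'$ stays inside $D$. In particular, every maximal such run ends in a cut that is dead for $B'$.*

**Proof.** Suppose that a move under $B'$ leads from $Y$ to $Y\cup\Delta$, where $Z\subseteq Y\subseteq D$ and $\Delta\not\subseteq D$. The cut $D\cup\Delta$ is not admissible for $B$, because $D$ is dead. Hence $\Delta$ is a single send whose pool $p$ satisfies $f_p(D)=b_p$. The $b'_p$ messages in the hypothesis are in transit at $Y$. Thus $f_p(Y\cup\Delta)>b'_p$, a contradiction. ∎

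**Lemma 4.4.** *Let $G_1,\dots,G_m$ be graphs on the same processes. Let $C$ be a process to whose pool (in the channel scheme, to whose channels) none of their messages is charged. There is a graph on the same processes for which an assignment is unsafe if and only if it is unsafe for some $G_i$. It is FIFO if every $G_i$ is.*

**Proof.** We treat $m=2$, using the hypothesis on $C$ only for $G_1$. The general case follows by prefixing one graph at a time.

Join $G_1$ to $G_2$ by a barrier. Between its events in $G_1$ and those in $G_2$, each process $P\ne C$ sends *done* to $C$ and receives *go* from $C$. At the same point, $C$ receives every *done* and then sends every *go*. This preserves acyclicity and FIFO order. A run of the joined graph restricts to a run of each $G_i$.

Let $D$ be a reachable dead cut. If $D$ contains all events of $G_1$, then Lemma 4.2 delivers the barrier messages one by one, so the restriction of $D$ to $G_2$ is dead. Otherwise no *go* is sent, and the only messages outside $G_1$ that can be in transit are *done* messages. A *done* from $P$ occupies either a pool that $G_1$ does not use or the pool of $P$. In the latter case, every message of $G_1$ with an end in $P$ is already sent. So no *done* obstructs a move of $G_1$, and the restriction of $D$ to $G_1$ is dead.

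Conversely, a run to a dead cut of $G_1$ cannot be extended to complete $G_1$. If $G_1$ is safe and $G_2$ is not, complete $G_1$, deliver each barrier message in a single move, and run to a dead cut of $G_2$. ∎

## 5 Unsafe Sets in Systems with Receive Side Buffers

In this scheme many processes take tokens from a pool, but only its owner returns them. The first fact causes the anomaly, and the second limits it.

### 5.1 The Descent Property

**Lemma 5.1.** *If $X_0,\dots,X_t$ is a run and $Y$ is admissible, then $X_0\cap Y,\dots,X_t\cap Y$ is a run, once repetitions are deleted.*

**Proof.** Consecutive cuts differ by at most one event or by the two ends of a message. It remains to show that the intersection of admissible cuts $X$ and $Y$ is admissible. Fix a process $j$, and suppose by symmetry that $X$ contains no more of its events than $Y$ does. Then $X\cap Y$ and $X$ contain the same receives of $j$. Every message to $j$ in transit at $X\cap Y$ is therefore in transit at $X$, and $f_j(X\cap Y)\le f_j(X)\le b_j$. ∎

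**Theorem 5.2.** *An assignment is unsafe if and only if it has a dead cut, reachable or not.*

**Proof.** Suppose that $D$ is dead and the assignment is safe. By Lemma 4.1 there is a run from $\emptyset$ to $E$. Its intersection with $D$ is a run from $\emptyset$ to $D$, contradicting safety. The other direction is part of Lemma 4.1. ∎

**Theorem 5.3 (Descent).** *If $B$ is unsafe and has a finite positive coordinate, then $B-\mathbf 1_j$ is unsafe for some such coordinate $j$.*

**Proof.** Let $L=\{j:0<b_j<\infty\}$, and fix a run from $\emptyset$ to a dead cut $D$. If $f_j(D)<b_j$ for some $j\in L$, then $D$ is also dead for $B-\mathbf 1_j$, and Theorem 5.2 applies.

Otherwise every pool in $L$ is full at $D$. Let $M$ be the nonempty set of messages to processes in $L$ that are in transit at $D$. Let $s$ be the last send of a message in $M$ to be added by the run, and let $j$ be the receiver of that message. Its receive is not in $D$, so $s$ is added alone, to some cut $Z$.

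Since $Z\cup\{s\}$ is admissible for $B$, the cut $Z$ is admissible for $B-\mathbf 1_j$. Among the messages of $M$, those sent at $Z$ include $b_j-1$ messages to $j$ and $b_i$ messages to each other $i\in L$. The remaining full pools have no tokens. Thus Lemma 4.3 yields a dead cut for $B-\mathbf 1_j$, and Theorem 5.2 applies again. ∎

### 5.2 The Characterization

**Theorem 5.4.** *Let $d\ge2$. A set $U\subseteq\overline{\mathbb N}^d$ is realized in the receive side scheme if and only if the following conditions hold.*

- **(R1)** *There is an integer $N\ge 1$ such that replacing a coordinate that is at least $N$ by $\infty$ never changes membership in $U$.*
- **(R2)** $(\infty,\dots,\infty)\notin U$.
- **(R3)** *If $B\in U\cap\{0,\infty\}^d$, then every $B'\le B$ is in $U$.*
- **(R4)** *If $B\in U$ has a finite positive coordinate, then $B-\mathbf 1_j\in U$ for some such coordinate $j$.*

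*Every such set is realized by a FIFO graph with $d+2$ processes.*

The construction uses a widget that we describe first. A **trap** consists of a nonempty set $J\subseteq\{1,\dots,d\}$ and a finite partial order $Q$ whose elements have labels in $\{1,\dots,d\}$. For $I\subseteq Q$, let $\lambda(I)\in\mathbb N^d$ count the elements of $I$ with each label. The trap **catches** $B$ if some ideal (downward closed subset) $I$ of $Q$ satisfies

$$\lambda(I)\le B\qquad\text{and}\qquad \lambda(I)_j=b_j\ \text{ for all } j\in J .$$

**Lemma 5.5 (The Trap Lemma).** *The set of assignments caught by a trap is realized by a FIFO graph that can be built in polynomial time. If $Q$ is a chain, there are two auxiliary processes, $H$ and $T$, and $T$ only sends. If $J=\{1,\dots,d\}$, then $H$ may be omitted.*

**Proof.** The graph consists of a ring, which needs a token from some pool in $J$, and of thieves, which compete for those tokens.

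*The ring.* Put $R_0=H$ and $R_i=P_i$, with indices modulo $d+1$. For each $i$ there is a message $\mu_i$. It goes from $R_{i-1}$ to $R_i$ if $i\in J$, and from $R_i$ to $R_{i-1}$ otherwise. The first event of $R_i$ is its end of $\mu_{i+1}$, and the second is its end of $\mu_i$. If $J=\{1,\dots,d\}$, we may omit $H$ and take indices modulo $d$, with no change to what follows.

*The thieves.* Partition $Q$ into chains and give each chain a **thief** process. If $Q$ is a chain, use a single thief $T$. For each $q\in Q$ there is a message $m_q$ from the thief of $q$ to $P_i$, where $i$ is the label of $q$. For each covering pair $q<q'$ in different chains there is a **relay** process. It receives one message from the thief of $q$ and then sends one to the thief of $q'$.

Go through $Q$ in a linear extension. For each $q$, list the messages from the relays of pairs with upper element $q$, then $m_q$, and then the messages to the relays of pairs with lower element $q$. Each process performs its ends of the listed messages in this order, after any ring events.

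To see that the graph is acyclic, choose $j\in J$. A topological order begins with the send of $\mu_j$, continues with both ends of each of $\mu_{j-1},\mu_{j-2},\dots,\mu_{j+1}$ and the receive of $\mu_j$, and then follows the list. The graph is FIFO because each ring message is alone in its channel and all other messages follow one list.

**Property 5.6.** *A dead cut contains no ring event.*

*Proof.* Suppose that it contains the first event of $R_i$. Both ends of $\mu_i$ are then ready, so $\mu_i$ is delivered by Lemma 4.2, and the cut contains the first event of $R_{i-1}$. Continuing around the ring, all ring messages are delivered. Lemma 4.2 now delivers the listed messages in order. The cut is therefore $E$, a contradiction. □

Let $D$ be dead, and put $I=\{q: m_q\text{ is sent at }D\}$. The thieves and relays enforce every covering relation, so $I$ is an ideal. By Property 5.6, no $P_i$ has an event in $D$, and its load is $\lambda(I)_i$. Hence $\lambda(I)_i\le b_i$ for all $i$. For $j\in J$ the send of $\mu_j$ is next, so the pool of $P_j$ is full. Thus the trap catches $(b_1,\dots,b_d)$.

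Conversely, suppose that $I$ witnesses that $(b_1,\dots,b_d)$ is caught. Let $Z$ contain, for each $q\in I$, the send of $m_q$ and both ends of the relay messages listed with $q$. This is a cut because $I$ is an ideal. It puts load $\lambda(I)$ on the principal pools and none on the others, so it is admissible.

Let $D\supseteq Z$ be maximal among the admissible cuts without ring events. The pools in $J$ are still full at $D$. By maximality, any move from $D$ adds an end of some $\mu_i$. The end in $R_i$ is not ready, so the move adds only the end in $R_{i-1}$. If $i\notin J$, that end is the receive of an unsent message. If $i\in J$, it is a send into a full pool. Hence $D$ is dead, and the assignment is unsafe by Theorem 5.2. ∎

**Proof of Theorem 5.4.** Suppose that $U$ is realized. Condition (R1) holds for any $N$ greater than the number of messages. If all pools are infinite, any minimal event outside a cut can be added to it, which gives (R2). For the other two conditions, give the auxiliary processes no tokens. Then (R3) follows from Lemma 4.3 with $Z=\emptyset$, and (R4) follows from Theorem 5.3.

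Now suppose that $U$ satisfies the four conditions. We build a trap for each of the finitely many $K\in U$ whose coordinates lie in $\{0,\dots,N-1,\infty\}$. Let $J$ be the set of finite coordinates of $K$, which is nonempty by (R2). By (R4) there is a sequence

$$K^0,K^1,\dots,K^l=K$$

in $U$ such that $K^0$ is zero on $J$ and $K^t=K^{t-1}+\mathbf 1_{j_t}$ with $j_t\in J$. Let $Q$ be a chain that begins with $N$ elements labelled $i$ for each $i\notin J$, and ends with $l$ elements labelled $j_1,\dots,j_l$.

This trap catches only members of $U$. Indeed, let $B$ be caught by a prefix $I$ of $Q$. If $I$ contains none of the last $l$ elements, then $B$ is zero on $J$. So $B\le K^0$, and $B\in U$ by (R3). If $I$ contains $t\ge1$ of them, then $B$ agrees with $K^t$ on $J$ and is at least $N$ elsewhere. So $B\in U$ by (R1).

Every $B\in U$ is caught by one of the traps. Replacing the coordinates that are at least $N$ by $\infty$ gives some $K\in U$, and the whole chain for $K$ is a witness.

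Finally, apply Lemma 5.5 to each trap and join the graphs by Lemma 4.4, with $C=T$. If $U$ is empty, take a graph without events. ∎

### 5.3 Consequences for $k$-Safety

For a finite subset of $\mathbb N^d$, conditions (R1)–(R3) hold automatically.

**Corollary 5.7.** *For $d\ge2$, a finite set $U\subseteq\mathbb N^d$ is realized if and only if it is a union of lattice paths that start at the origin and add one token at each step.*

Although safety is not monotone in the individual pools, it is monotone in the following sense.

**Corollary 5.8.** *If every assignment with exactly $k$ tokens in total is safe for $G$, then so is every assignment with more.*

**Proof.** Take an unsafe assignment with more than $k$ tokens. By (R1) we may assume that it is finite. Apply Theorem 5.3 until $k$ tokens remain. ∎

**Corollary 5.9.** *A set $S\subseteq\mathbb N$ has the form $\{k: G\text{ is }k\text{-safe}\}$ if and only if either $S=\mathbb N$, or $S$ is cofinite and $0\notin S$. Each such set arises from a FIFO graph with three processes.*

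**Proof.** The set is cofinite by (R1) and (R2). If some $k$ is missing from it, then descent shows that $0$ is missing too.

Conversely, for each $k\notin S$ take the trap with $d=2$, $J=\{1,2\}$, and a chain of $k$ elements labelled 1 followed by $k$ labelled 2. It catches exactly the pairs $(a,0)$ and $(k,a)$ with $0\le a\le k$. The only such pairs with equal coordinates are $(0,0)$ and $(k,k)$. Omit $H$ and join the graphs by Lemma 4.4, with $C=T$. For $S=\mathbb N$, take a graph without events. ∎

Three processes are necessary. With two, every pool has a single sender, and safety is monotone by Theorem 6.1 below.

### 5.4 Verifying an Assignment

If only one process has tokens, Theorem 5.3 shows that the unsafe sizes of its pool form an initial segment. With two such processes the anomaly appears. The complexity of BSP changes at the same point.

**Theorem 5.10.** *In the receive side scheme, BSP is*

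1. *solvable in $O(|V|^2)$ time if only one process has tokens;*
2. *solvable in $O(|V|^{k+1})$ time if there are at most $k$ tokens in total, for each fixed $k$;*
3. *coNP-complete, and co-W[1]-hard in the total number of tokens, for FIFO graphs in which only two processes have tokens.*

**Proof.** (1) Let process $j$ have $b$ tokens. Let $B^\infty$ give $\infty$ to $j$ and $0$ to every other process. By Lemma 4.3 with $Z=\emptyset$, one maximal run decides whether $B^\infty$ is safe, and if it is unsafe then so is $b$. Assume that it is safe.

Call a cut *closed* if it is admissible for $B^\infty$. Closed cuts are the sets that respect two kinds of implication: an event implies its predecessors, and a send not addressed to $j$ implies its receive. Unions and intersections of closed cuts are therefore closed. For any event $s$, one graph search finds the largest closed cut $D_s$ that avoids $s$.

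We claim that $b$ is unsafe if and only if, for some send $s$ addressed to $j$, we have $f_j(D_s)\ge b$ and $D_s$ is dead when $j$ has $f_j(D_s)$ tokens. This condition can be tested in $O(|V|^2)$ time. By Theorems 5.2 and 5.3, it implies that $b$ is unsafe.

For the converse, let $D$ be dead for $b$. Since $B^\infty$ has no dead cut, there is a run from $D$ to $E$ under $B^\infty$. Any move from $D$ under $B^\infty$ must add a single send addressed to $j$, and $f_j(D)=b$. In particular, $j$ has a next event $e$.

Let $F$ be the least closed cut containing $e$. Intersecting the run with $D\cup F$ gives a run from $D$ to $D\cup F$. Its first move adds a send $s\in F$ addressed to $j$. Every closed cut containing $e$ contains $s$, so $e\notin D_s$. Also $D\subseteq D_s$. Thus $j$ has the same events in $D$ and $D_s$, and $f_j(D_s)\ge b$.

Now give $j$ exactly $f_j(D_s)$ tokens. A move from $D_s$ produces a larger closed cut, so it adds $s$. It cannot add $s$ alone, because the pool is full. If it added $s$ together with its receive, that receive would be $e$. Both ends would then be next at $D$, contrary to Lemma 4.2. Hence $D_s$ is dead.

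(2) For each set $M$ of at most $k$ messages, compute by graph search the least cut $Z_M$ at which all messages of $M$ are sent and no other message is in transit. If $Z_M$ is admissible, compute one maximal run from it. Report that the assignment is unsafe if any of these runs ends in a dead cut.

Such a report is correct by Theorem 5.2. Conversely, let $D$ be dead, and let $M$ be the set of messages in transit at $D$. Then $|M|\le k$ and $Z_M\subseteq D$, and exactly the messages of $M$ are in transit at $Z_M$. By Lemma 4.3, the run from $Z_M$ ends in a dead cut.

(3) A dead cut certifies that an assignment is unsafe, so the problem is in coNP. For hardness we use the encoding of CLIQUE that is standard in precedence constrained scheduling [12]. Given a graph and an integer $k\ge2$, let $Q$ consist of its vertices, labelled 1, and its edges, labelled 2. Place each edge above its two endpoints, and let $J=\{1,2\}$.

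This trap catches $\bigl(k,\binom k2\bigr)$ if and only if some $k$ vertices span $\binom k2$ edges. Apply Lemma 5.5 and give the auxiliary processes no tokens. The claim follows because CLIQUE is NP-hard, and W[1]-hard in $k$ [7]. ∎

## 6 Unsafe Sets in Systems with Send Side Buffers

Here only one process takes tokens from each pool. Unions of cuts now play the part that intersections played in Section 5.

**Theorem 6.1.** *Suppose that all messages charged to any one pool have the same sender. Then an assignment is safe if and only if some run leads from $\emptyset$ to $E$. Consequently, the unsafe set is downward closed, and BSP is solvable in $O(|V|)$ time.*

**Proof.** Let $X$ and $Y$ be admissible, and fix a pool $p$. Suppose by symmetry that $X$ contains at least as many events of the sender for $p$ as $Y$ does. Every message charged to $p$ and in transit at $X\cup Y$ is then in transit at $X$. Hence $X\cup Y$ is admissible.

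Suppose that a run leads from $\emptyset$ to $E$, and let $D\ne E$ be admissible. If $X$ is the first cut of the run that is not contained in $D$, then there is a move from $D$ to $D\cup X$. So no cut is dead. The converse follows from Lemma 4.1. Finally, a run remains a run when tokens are added, and any one maximal run decides safety. ∎

This confirms the conjecture of [3] on send side BSP.

**Theorem 6.2.** *For $d\ge2$, a set $U\subseteq\overline{\mathbb N}^d$ is realized in the send side scheme if and only if it is downward closed and satisfies (R1) and (R2). A FIFO graph with $d+2$ processes suffices.*

**Proof.** Necessity follows from Theorem 6.1 and the arguments already given for (R1) and (R2). Conversely, $U$ is the union of the sets $\{B:B\le K\}$ over the $K\in U$ with coordinates in $\{0,\dots,N-1,\infty\}$. By Lemma 4.4, with an otherwise idle process $C$, it suffices to realize one such set using $d+1$ processes.

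Let $J\neq\emptyset$ be the set of finite coordinates of $K=(k_1,\dots,k_d)$. Put $R_0=H$ and $R_i=P_i$, with indices modulo $d+1$. For $i\in J$, *link $i$* consists of $k_i+1$ messages from $R_i$ to $R_{i+1}$, in FIFO order. For $i\notin J$, it is one message from $R_{i+1}$ to $R_i$. Process $R_i$ performs its events of link $i$ and then those of link $i-1$. For any $j\in J$, a topological order takes the sends of link $j$, then links $j-1,j-2,\dots,j+1$, and then the receives of link $j$.

Consider a dead cut. If some $R_i$ had finished its events of link $i$, Lemma 4.2 would deliver link $i-1$, and then every link in turn. So no process has finished its first link. For $j\in J$, process $R_j$ therefore has a next send. Its pool is full and has load at most $k_j$, so $B\le K$.

Conversely, if $B\le K$, let each $R_j$ with $j\in J$ send $b_j$ messages. The resulting cut is dead. ∎

## 7 Unsafe Sets in Systems with Send and Receive Side Buffers

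In the mixed scheme of [3], a message takes a token from its sender if possible, and otherwise from its receiver. Failing both, the sender may free a token by transferring an earlier message to the pool of that message's receiver.

We use only graphs and assignments in which at most one endpoint of each message has tokens. Transfers then never occur. Each message is simply charged to that endpoint, or to its sender if neither has tokens, and the lemmas of Section 4 apply.

Tokens of one pool can now be returned by several processes, and descent is lost.

**Theorem 7.1.** *Let $d\ge2$, and let $W$ be any finite subset of $\{2,3,\dots\}^d$. There is a FIFO graph with $d+1$ auxiliary processes with the following property. In the mixed scheme, when the auxiliary processes have no tokens, an assignment $B\in\{2,3,\dots\}^d$ is unsafe if and only if $B\in W$.*

**Proof.** The auxiliary processes are $A_1,\dots,A_d$ and $T$, with indices modulo $d$. By Lemma 4.4, with $C=T$, it suffices to treat $W=\{K\}$, where $K=(k_1,\dots,k_d)$.

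Process $P_j$ sends $k_j+1$ **stock** messages to $A_{j+1}$. The processes perform the following events.

- $P_j$ receives $g_j$, sends $k_j-1$ stock messages, sends $y_j$, receives $x_j$, receives $h_j$, sends two more stock messages, and receives $a_j$.
- $A_j$ sends $a_j$, and then receives the stock messages of $P_{j-1}$ in order.
- $T$ performs rounds $j=1,\dots,d$. In round $j$ it sends $g_j$, sends $x_j$, and receives $y_j$. Afterwards it sends $h_1,\dots,h_d$.

The graph is FIFO. It is also acyclic: order the sends of the $a_j$ first, then the rounds together with the corresponding events of the $P_j$, then the $h_j$, the remaining stock events, and the receives of the $a_j$. Every message with an end in $P_j$ is charged to pool $j$.

Suppose that $B=K$, and keep every $A_j$ idle. In round $j$, deliver $g_j$ and buffer $k_j-1$ stock messages and $y_j$. Deliver $x_j$ in one move, and receive $y_j$. After the last round, deliver each $h_j$ and buffer one more stock message from each $P_j$. Every pool is now full, $T$ has finished, and the next event of every other process is a send. This cut is dead, so $K$ is unsafe.

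Now let $B\in\{2,3,\dots\}^d$, and fix a run from $\emptyset$ to a dead cut $D$. We show that $B=K$, using Lemma 4.2 throughout.

**Property 7.2.** *At $D$, none of $g_j$, $y_j$ and $h_j$ is in transit. If $y_j$ is sent, then $x_j$ is delivered.*

*Proof.* The receive of $g_j$ is always ready. If $y_j$ is sent, both ends of $x_j$ are ready. So $x_j$ is delivered, and then so is $y_j$. If $h_j$ is sent, then so is $y_j$. Hence $x_j$ is delivered and the receive of $h_j$ is ready. □

**Property 7.3.** *No $a_j$ is sent at $D$.*

*Proof.* Suppose that $a_j$ is sent. Then every stock message of $P_{j-1}$ whose send is ready is delivered. If $a_{j-1}$ were unsent, pool $j-1$ would be full while holding at most $x_{j-1}$, contrary to $b_{j-1}\ge2$. Hence every $a_i$ is sent, and every stock message whose send is ready is delivered.

We show by induction that all rounds are complete. If those before round $i$ are complete, then $g_i$ and the first $k_i-1$ stock messages of $P_i$ are delivered. The sends of $x_i$ and $y_i$ are thus ready. If $y_i$ were unsent, then $x_i$ would be unsent too, since otherwise both ends of $y_i$ would be ready. Pool $i$ would then be full while holding only $a_i$, contrary to $b_i\ge 2$. So $y_i$ is sent, and round $i$ is complete by Property 7.2.

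The $h_i$, the remaining stock messages and the $a_i$ are now delivered in turn. Thus $D=E$, a contradiction. □

It follows that all $d$ principal pools are full at $D$, and that no stock message is received during the run.

**Property 7.4.** *If $y_j$ is sent at $D$, then $b_j\ge k_j$.*

*Proof.* Consider the move that sends $y_j$. At that point $k_j-1$ stock messages of $P_j$ are in transit. If the send is added alone, the load of pool $j$ afterwards is at least $k_j$. If it is added with its receive, then $x_j$ is in transit before the move, and the load is again at least $k_j$. □

Suppose that some $y_j$ is unsent at $D$, and take the least such $j$. If $j<d$, round $d$ has not begun, so pool $d$ has load zero and is not full. If $j=d$, then $y_1$ is sent and $h_1$ is not. Pool 1 has load $k_1-1$, so by Property 7.4 it is not full. Both cases are impossible.

Hence every $y_j$ is sent, $B\ge K$, and only stock messages are in transit. No $P_j$ has sent all $k_j+1$ of them, because both ends of $a_j$ would then be ready. Each pool is full, so $b_j\le k_j$ for all $j$. Therefore $B=K$. ∎

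For example, $W=\{(3,3)\}$ gives an unsafe assignment that becomes safe when a token is added to, or removed from, either principal process. By Theorem 5.3, this cannot happen on the receive side.

## 8 Unsafe Sets in Channel Based Systems

Each channel has a single sender, so Theorem 6.1 applies. This recovers the result of [3] that one execution decides safety in the channel scheme.

**Corollary 8.1.** *For $d\ge2$, a set $U\subseteq\overline{\mathbb N}^d$ is realized in the channel scheme if and only if it is downward closed and satisfies (R1) and (R2).*

**Proof.** Repeat the proof of Theorem 6.2, taking the channel from $R_j$ to $R_{j+1}$ as the $j$th principal pool. ∎

## 9 Conclusion

The effect of adding buffers depends on where they are placed. If one process takes the tokens of each pool, safety is monotone. If one process returns them, safety need not be monotone, but descent holds. In the mixed scheme neither property holds. The table lists the sets that occur in $d\ge2$ dimensions, with auxiliary processes allowed.

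| Buffer placement | Unsafe sets | Monotone | Descent |
|---|---|---|---|
| Send, or channel | exactly the downward closed sets satisfying (R1) and (R2) | yes | yes |
| Receive | exactly the sets satisfying (R1)–(R4) | no | yes |
| Send and receive | any finite set, within $\{2,3,\dots\}^d$ and with unbuffered auxiliary processes | no | no |

We have not characterized the mixed scheme on all assignments. We also leave open which sets occur when no auxiliary processes are allowed.

### 9.1 Implications for Porting Programs

A safe send side or channel assignment may be treated as a minimum requirement. A safe receive side or mixed assignment may not, since a machine that offers more buffers can introduce a deadlock. One remedy is to cap each pool at its verified size. On the receive side, Corollary 5.8 gives another: once every placement of $k$ buffers is known to be safe, so is every assignment with at least $k$ buffers in total.
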